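# Ties and Stretch Two in the Min-Sum Algorithm for s-t Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*— The min-sum algorithm finds the shortest s-t path in a directed graph with positive weights when that path is unique. We ask how wrong it can be when there are ties. We show that ties next to s and t can make it solve a different problem. If an unweighted network with terminals at distance $d$ is joined to s and t by enough tied paths, the estimates on the network converge to the most profitable set of edge-disjoint paths at a reward of $2d$ per path, provided that this set wins by a sufficient margin. As a result, min-sum can permanently select edges of stretch arbitrarily close to two. The constant two is exact. In every graph with distance $W$ from s to t, after $\lfloor W/w_{min}\rfloor$ iterations all edges of larger stretch are rejected, and backtracking through the messages gives a path of weight at most $2W$. No rule by which s picks its first edge from its normalized messages achieves a smaller constant for all weights.**

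## I. Introduction

Ruozzi and Tatikonda [1] proved that the min-sum algorithm computes the shortest s-t path in a directed graph with positive weights within $W^2/(\epsilon w_{min})+W/w_{min}$ iterations. Here $W$ is the distance from s to t, $w_{min}$ is the smallest edge weight, and $\epsilon$ is the gap between the two best paths. Two features of this bound stand out:

1) It does not involve the size of the graph.
2) It says nothing if two shortest paths are tied.

Later work extended the convergence theorem to min-cost flow [2] and to a wider class of linear programs [3], again assuming a unique optimum. Ties are usually removed by perturbing the weights at random. This leads to the approximation scheme of [2] and the smoothed bounds of [4], both of which depend on the size of the graph. For the assignment problem, Holldack [5] studied the output before convergence and showed that a sharp approximation can take a large part of the convergence time.

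Ties are common in routing, where weights are often small integers. It is observed in [1] that min-sum cannot choose between two symmetric shortest paths, but that failure concerns only the tied edges. In this paper, we ask whether ties can mislead min-sum about the rest of the graph, and by how much.

### A. Stretch

Write $d(u,v)$ for the distance from $u$ to $v$, so that $W=d(s,t)$.

***Definition** 1.1:* The stretch of an edge $e=(u,v)$ is $\big(d(s,u)+w_e+d(v,t)\big)/W$.

An edge lies on a shortest path exactly when its stretch is one. The theory of matching [6], and of packing problems in general, suggests that no other edge could be selected permanently.

***Theorem** 1.2 (Even and Halabi [7, Corollary 6]):* Run min-sum from zero messages on a packing integer program with a zero-one matrix. If some value optimizes the belief of a variable at both an even and an odd iteration, then the variable takes that value in every optimal solution of the linear relaxation.

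We will show that this fails for shortest paths, although the constraint matrix is totally unimodular, and we will determine the extent of the failure:

1) Ties at the two ends of an unweighted network can make min-sum converge, on that network, to the optimum of a disjoint paths problem in which each path earns twice the distance (Theorem 4.2). It can then select edges of stretch close to two and reject almost every edge of every shortest path (Corollary 4.3).
2) In every graph, edges of stretch greater than two are rejected from iteration $\lfloor W/w_{min}\rfloor$ on (Theorem 3.2). By the same iteration, the messages yield a path of weight at most $2W$ (Theorem 3.4).
3) For arbitrary positive weights, s cannot guarantee a factor below two from the normalized messages that it receives, however long it waits (Theorem 4.5).

All of these results concern the algorithm of [1], with no change to its initialization or updates. To our knowledge, the second is the first approximation guarantee for that algorithm that needs no gap. The third is in the spirit of the blindness theorem of du Crest, Mhalla, and Savin [8] for the toric code, although the constraints and the mechanism are different.

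Section II rewrites the algorithm in terms of prices. Section III proves the upper bounds, and Section IV shows that they are tight.

## II. Shortest s-t Paths

Let $G=(V,E)$ be a finite directed graph with weights $w_e>0$ in which $t\neq s$ is reachable from $s$. We allow parallel edges but no self-loops. Fix a shortest path $P^*$, which need not be unique. With $\sigma_s=1$, $\sigma_t=-1$, and $\sigma_v=0$ otherwise, the integer program is to minimize $\sum_e w_eX_e$ over $X\in\{0,1\}^E$ subject to

$$\sum_{e\text{ out of }v}X_e-\sum_{e\text{ into }v}X_e=\sigma_v\quad\text{for each }v\in V. \tag{1}$$

### A. The Min-Sum Algorithm

Let $\partial v$ be the set of edges incident to $v$. One iteration below corresponds to two steps in [1].

1) Set $m^0_{v\to e}=0$ for all $v$ and all $e\in\partial v$.
2) For $e$ with endpoints $u$ and $v$, set $m^n_{e\to v}(x)=w_ex+m^n_{u\to e}(x)$.
3) Set $m^{n+1}_{v\to e}(x)=\min\sum_{f\in\partial v-\{e\}}m^n_{f\to v}(x_f)$, where the minimum is over assignments to $\partial v$ that have $x_e=x$ and satisfy (1) at $v$.
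4) Form the beliefs $b^n_e(x)=w_ex+m^n_{u\to e}(x)+m^n_{v\to e}(x)$.
5) The estimate for $e$ is the minimizer of $b^n_e$, or "?" if both values minimize it.

We call an edge *selected* if its estimate is 1 and *rejected* if its estimate is 0.

### B. Prices

Additive constants in the messages do not affect the estimates, so we normalize by taking differences. For $e=(u,v)$, the *prices* quoted on $e$ by its endpoints are

$$p^n_{u,e}=m^n_{u\to e}(1)-m^n_{u\to e}(0),\qquad p^n_{v,e}=m^n_{v\to e}(0)-m^n_{v\to e}(1),$$

and the *offers* that they receive on $e$ are

$$q^n_{u,e}=p^n_{v,e}-w_e,\qquad q^n_{v,e}=p^n_{u,e}+w_e.$$

Prices may be infinite. They are well defined because, by induction, every message is finite at the value prescribed by $P^*$. Reading messages as prices comes from the connection with auctions in [9], and simplified updates for flow problems appear in [2].

Let $r_v=\mathrm{outdeg}(v)-\sigma_v$.

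***Lemma** 2.1:* The price $p^{n+1}_{v,e}$ is the $r_v$-th smallest of the offers $q^n_{v,f}$ with $f\in\partial v-\{e\}$. This is read as $-\infty$ if $r_v=0$ and as $+\infty$ if $r_v=|\partial v|$.

*Proof:* Put $\xi_f=x_f$ on edges into $v$ and $\xi_f=1-x_f$ on edges out of $v$. Constraint (1) becomes $\sum_f\xi_f=r_v$, and raising $\xi_f$ from 0 to 1 increases $m^n_{f\to v}$ by $q^n_{v,f}$. The price is the optimal cost with $\xi_e=0$ minus the optimal cost with $\xi_e=1$. The first optimum uses the $r_v$ smallest of the other offers, and the second uses the $r_v-1$ smallest. An offer of $-\infty$ forces $\xi_f=1$ and an offer of $+\infty$ forces $\xi_f=0$, so the formula also covers infinite offers. ■

We will use two consequences. First, a vertex other than s and t with one edge in and one edge out *relays*: on each edge it quotes the offer last received on the other. Second, reversing all edges and exchanging s with t negates all prices.

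For $x\in\{0,1\}^E$, the *residual graph* has one arc for each edge $e$. If $x_e=0$, the arc has the direction of $e$ and cost $c_e=w_e$. If $x_e=1$, it has the opposite direction and cost $c_e=-w_e$. Let $U^n_e$ and $D^n_e$ be the prices quoted by the tail and the head of this arc. Then

$$b^n_e(1-x_e)-b^n_e(x_e)=c_e+U^n_e-D^n_e. \tag{2}$$

The next lemma is a local form of the alternating path arguments in [1], [2], and [6].

***Lemma** 2.2:* Suppose that $x$ satisfies (1) at $v$. If the arc $e$ leaves $v$ and the arc $e'$ enters $v$, then

$$U^{n+1}_e\ge\min_{f\text{ enters }v}(U^n_f+c_f),\qquad D^{n+1}_{e'}\le\max_{f\text{ leaves }v}(D^n_f-c_f),$$

where $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$.

*Proof:* The terms in parentheses are the offers received by $v$. By (1), exactly $r_v$ arcs leave $v$. Once $e$ is removed, any $r_v$ offers include one from an entering arc, which gives the first inequality. Once $e'$ is removed, all $r_v$ offers from leaving arcs remain, which gives the second. ■

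## III. Min-Sum Has Stretch at Most Two

The upper bounds rest on a bound on the prices that does not involve the gap. Define

$$A_n(v)=\min\{d(s,v)-W,\ nw_{min}\},\qquad B_n(v)=\max\{W-d(v,t),\ -nw_{min}\}.$$

***Lemma** 3.1:* In the residual graph of $P^*$, every arc $e$ from $u$ to $v$ satisfies $U^n_e\ge A_n(u)$ and $D^n_e\le B_n(v)$ for all $n$.

*Proof:* The claim holds for $n=0$ since $A_0\le0\le B_0$. By Lemma 2.2, the induction step only requires that every arc $e$ from $u$ to $v$ satisfy

$$A_{n+1}(v)\le A_n(u)+c_e,\qquad B_{n+1}(u)\ge B_n(v)-c_e.$$

If $e\notin P^*$, these follow from the triangle inequality and $c_e=w_e\ge w_{min}$. On the vertices of $P^*$ we have $A_n=d(s,\cdot)-W$ and $B_n=d(s,\cdot)$ for all $n$, so both hold with equality if $e\in P^*$. ■

***Theorem** 3.2:* If $n\ge\lfloor W/w_{min}\rfloor$, then every edge of stretch greater than two is rejected at iteration $n$.

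*Proof:* Such an edge $e=(u,v)$ is not in $P^*$. By (2) and Lemma 3.1,

$$b^n_e(1)-b^n_e(0)\ge w_e+\min\{d(s,u)-W,\ nw_{min}\}+\min\{d(v,t)-W,\ nw_{min}\}.$$

If both minima are attained by their first terms, the right side is positive because the stretch exceeds two. Otherwise it is at least $(n+1)w_{min}-W>0$. ■

### A. Recovering a Path

The selected edges need not form a path. To obtain one, we backtrack through the messages as in dynamic programming. Let $R^n(v)$ be the largest offer $q^n_{v,e}$ on an edge out of $v$, or $-\infty$ if there is no such edge.

A *trace* from $v_0$ at iteration $n$ is a walk $e_1,e_2,\dots$ in $G$ in which $e_i=(v_{i-1},v_i)$ attains $R^{n+1-i}(v_{i-1})$. It stops at t or after $n+1$ edges, whichever comes first. A packet can follow a trace if it carries a counter and each vertex remembers its best edge from each iteration.

***Lemma** 3.3:* If $R^n(v_0)>-\infty$, then a trace from $v_0$ can always be continued until it stops, and each of its edges $e_j$ satisfies

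$$R^n(v_0)+w_{e_1}+\dots+w_{e_j}\le p^{n+1-j}_{v_j,e_j}. \tag{3}$$

*Proof:* By the choice of $e_i$, we have $R^{n+1-i}(v_{i-1})+w_{e_i}=p^{n+1-i}_{v_i,e_i}$. If $v_i\ne t$ and $i\le n$, then $r_{v_i}\le\mathrm{outdeg}(v_i)$, and Lemma 2.1 gives $p^{n+1-i}_{v_i,e_i}\le R^{n-i}(v_i)$. Chaining these proves (3). It also shows that $R^{n-i}(v_i)>-\infty$, so $v_i$ has an outgoing edge. ■

The source can decide when to stop by testing whether

$$R^n(s)>-(n+1)w_{min}. \tag{4}$$

Let $w_{max}$ be the largest edge weight.

***Theorem** 3.4:* Condition (4) holds for every $n\ge\lfloor W/w_{min}\rfloor$. Whenever it holds, every trace from s reaches t and has weight at most $2W$. At the first $n$ for which it holds, the weight is at most $\min\{2,\ w_{max}/w_{min}\}\,W$.

*Proof:* Let $e=(s,v)$ be the first edge of $P^*$. Lemma 3.1 gives $p^n_{v,e}\ge w_e-W$, so $R^n(s)\ge-W$. This proves the first claim.

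Now assume (4) and let $Q$ be a trace from s. If $Q$ had $n+1$ edges, then (3) and $p^0=0$ would contradict (4). Hence $Q$ reaches t in at most $n$ edges.

If $Q\ne P^*$, let $e_j$ be its last edge outside $P^*$. Then $v_j$ lies on $P^*$, and the rest of $Q$ has weight $d(v_j,t)$. Lemma 3.1 gives $p^{n+1-j}_{v_j,e_j}\le W-d(v_j,t)$. By (3),

$$w(Q)\le W-R^n(s)\le 2W.$$

Finally, the first $n$ satisfying (4) is at most $W/w_{min}$, and $w(Q)\le nw_{max}$. ■

Erasing any cycles from $Q$ gives a path. In particular, for unit weights this procedure finds an exact shortest path within $W$ iterations, with or without ties.

## IV. Non-Uniqueness

We now show how ties produce the factor of two. A *network* is a weighted directed graph $H$ with distinct terminals $a$ and $z$ such that no edge enters $a$, no edge leaves $z$, and $d=d(a,z)$ is finite.

Fix $\eta>0$, an integer $L\ge1$, and an integer $M$ larger than the degrees of $a$ and $z$. A *bundle* consists of $M$ internally disjoint paths with common endpoints, each having $L$ edges of weight $\eta$. Form $G[H]$ by adding new vertices s and t, a bundle from s to $a$, and a bundle from $z$ to t. Then $W=d+2L\eta$, and the bundles have no effect on which routes through $H$ are shortest.

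Let $S^n(z)$ be the smallest offer that $z$ receives on an edge of $H$ at iteration $n$.

***Lemma** 4.1:* In $G[H]$, the vertex $a$ quotes one price $\alpha_n$ on all of its edges in $H$, and $z$ likewise quotes one price $\beta_n$. For $0\le n\le 2L$ we have $\alpha_n=-\beta_n=\eta\min\{n,2L-n\}$, and for all $n\ge0$,

$$\alpha_{n+2L+1}=\min\{\alpha_{n+1},R^n(a)\},\qquad\beta_{n+2L+1}=\max\{\beta_{n+1},S^n(z)\}. \tag{5}$$

At iteration $n$, every offer received by s equals $\alpha_{n+L+1}-L\eta$, and every offer received by t equals $\beta_{n+L+1}+L\eta$.

*Proof:* By symmetry, the paths of a bundle carry the same prices. Let $y_n$ be the offer that $a$ receives from each of them. The rank $r_a$ is the number of edges of $H$ at $a$, and $r_a\le M-1$.

On an edge of $H$, the vertex $a$ next quotes the $r_a$-th smallest of $r_a-1$ offers from $H$ and $M$ copies of $y_n$. Thus $\alpha_{n+1}=y_n$. On a bundle edge, it quotes the $r_a$-th smallest of $r_a$ offers from $H$ and $M-1$ copies of $y_n$. This is $\min\{y_n,R^n(a)\}$.

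The inner vertices of the bundle relay, and s quotes back the common offer that it receives. A price therefore loses $\eta$ on each edge while moving toward s and regains $\eta$ on each edge while returning. A price quoted by $a$ on the bundle at iteration $j$ returns unchanged as $y_{j+2L-1}=\alpha_{j+2L}$. Taking $j=n+1$ gives (5). Following the zero prices of iteration 0 in the same way gives the initial values. An offer received by s at iteration $n$ reaches $a$, increased by $L\eta$, as $y_{n+L}=\alpha_{n+L+1}$.

The claims for $z$ and t follow by reversal. ■

Each bundle thus acts as a ratchet: over a round trip, the price at $a$ can only fall and the price at $z$ can only rise. A total movement of $d$ would pay for a path. In an unweighted network, each end moves by $d$ before it learns that the other has moved.

### A. Convergence to a Different Problem

A *flow* is a vector $x\in\{0,1\}^{E(H)}$ that is conserved at every vertex other than $a$ and $z$. Let $|x|$ be the number of edges out of $a$ that it uses. Define its *profit* to be

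$$2d\,|x|-\sum_ew_ex_e.$$

A flow of maximum profit is a set of edge-disjoint $a$-$z$ paths.

***Theorem** 4.2:* Let $H$ have unit weights. Suppose that the profit of a flow $x^*$ exceeds that of every other flow by at least $g$, where $g>2L\eta$. Then, in $G[H]$, for all sufficiently large $n$ and every edge $e$ of $H$,

$$b^n_e(1-x^*_e)-b^n_e(x^*_e)\ge g-2L\eta.$$

In particular, the estimates on $H$ converge to $x^*$.

Profits are integers, so for $2L\eta<1$ the hypothesis says only that $x^*$ is the unique maximizer.

*Proof:* We first show that, for $n\ge n_0=d+2L$,

$$-d-L\eta\le\alpha_n\le-d,\qquad d\le\beta_n\le d+L\eta. \tag{6}$$

By reversal, it suffices to treat $\alpha$. Apply Lemma 3.1 to a bundle edge that enters $a$ and is not in $P^*$. This gives $\alpha_{n+1}=y_n\ge L\eta-W=-d-L\eta$ for every $n\ge0$. Together with (5), it also shows that every $\alpha_n$ is finite.

For the upper bound, we claim that $R^n(a)\le-d$ whenever $d-1\le n\le d+2L-2$. We may assume $R^n(a)>-\infty$. Follow a trace from $a$ until it reaches $z$ or stops. There are two cases:

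*Case 1:* It uses $n+1$ edges without reaching $z$. Then (3) gives $R^n(a)\le-(n+1)\le-d$.

*Case 2:* It reaches $z$ after $j$ edges. Then $j\ge d$, so $0\le n+1-j<2L$ and $\beta_{n+1-j}\le0$. Now (3) gives $R^n(a)\le\beta_{n+1-j}-j\le-d$.

By (5), the $2L$ values $\alpha_{n_0},\dots,\alpha_{n_0+2L-1}$ are at most $-d$. Since $\alpha_{n+2L}\le\alpha_n$ for $n\ge1$, this proves (6).

Next, consider the residual graph of $x^*$ on $H$, and put $\theta(a)=-d$ and $\theta(z)=d$. Flipping $x^*$ along a directed cycle, or along a directed path between the two terminals, produces another flow. Hence every cycle has cost at least $g$, and every such path $Z$ satisfies

$$c(Z)+\theta(\text{start of }Z)-\theta(\text{end of }Z)\ge g. \tag{7}$$

A nonempty walk with both ends in $\{a,z\}$ splits into cycles and at most one such path, so it also satisfies (7).

Fix an arc $e$ and $n\ge n_0$. Apply the first inequality of Lemma 2.2 repeatedly, moving backward from $e$, until the tail of the current arc is a terminal or the iteration number is $n_0$. Apply the second inequality in the same way, moving forward from $e$. If an empty minimum or maximum occurs, then (2) equals $+\infty$ and we are done. Otherwise we obtain a walk $Z$ through $e$, with first arc $f$ and last arc $f'$, and iterations $i,i'\ge n_0$ such that

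$$c_e+U^n_e-D^n_e\ge c(Z)+U^i_f-D^{i'}_{f'}. \tag{8}$$

If both ends of $Z$ are terminals, then (6) and (7) bound the right side below by $g-2L\eta$.

Otherwise $Z$ has more than $n-n_0$ arcs. Since $H$ is finite and every cycle costs at least $g$, the cost $c(Z)$ tends to infinity with $n$, uniformly in $Z$. Each of the other two terms in (8) is either a terminal price, which is bounded by (6), or a price from iteration $n_0$. Induction with Lemma 2.2 and the finiteness of $\alpha$ and $\beta$ shows that $U^{n_0}>-\infty$ and $D^{n_0}<+\infty$ on every arc of $H$. So the right side of (8) exceeds $g$ for large $n$.

In either case, the theorem follows from (2). ■

It is well known that an optimal set of disjoint paths need not contain a shortest path [10]. The following example pushes this to the limit allowed by Theorem 3.2.

***Corollary** 4.3:* For every $k\ge3$ there is a simple acyclic graph with unit weights and $W=k^2+6$ in which, at all sufficiently large iterations:

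1) a fixed edge of stretch $(2k^2-2k+7)/(k^2+6)$ is selected;
2) a fixed set of $k^2-k$ edges that lie on every shortest path is rejected;
3) every s-t path with no rejected edge has weight $2k^2-2k+7$.

*Proof:* Build $H$ from vertices $a,z,u_1,v_1,\dots,u_k,v_k$ and the following internally disjoint paths of unit edges:

- from $a$ to $u_i$, of length $1+2k(i-1)$;
- from $u_i$ to $v_i$, of length 1;
- from $v_i$ to $z$, of length $1+2k(k-i)$;
- from $v_i$ to $u_{i+1}$, of length $k$, for $i<k$. We call these paths *links*.

An $a$-$z$ path that enters at $u_i$ and leaves at $v_j$, where $j\ge i$, has length $2k^2-2k+3-(k-1)(j-i)$. So $d=k^2+2$, and the only shortest path in $H$ uses all $k-1$ links.

Let $x^*$ use every edge outside the links. Its residual graph is acyclic and has no path from $a$ to $z$. Its paths from $z$ to $a$ cost either $-(2k^2-2k+3)$ or $-(2k^2-k+2)$, so flipping one lowers the profit by $2k+1$ or $k+2$. Every other flow differs from $x^*$ by a nonempty edge-disjoint union of such paths. We may therefore take $g=k+2$.

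Apply Theorem 4.2 with $L=2$, $\eta=1$, and $M=k+1$. Eventually the links are rejected and the rest of $H$ is selected. This gives the second and third claims, and the first edge of the path from $a$ to $u_k$ gives the first. ■

Breaking the ties by a small amount ends this behavior only after a long delay.

***Corollary** 4.4:* In the graph of Corollary 4.3, add $\epsilon\in(0,1]$ to one edge on each path of each bundle, except for one path per bundle. The shortest path is then unique with gap $\epsilon$. The estimates on $H$ still equal $x^*$ whenever $n_1\le n<(k-2)/(2\epsilon)$, where $n_1$ depends only on $k$.

*Proof:* Every other route through $H$ costs at least $k-1$ more than the shortest, so the gap is $\epsilon$. Order statistics are monotone and commute with adding a constant. By Lemma 2.1 and induction, the perturbation moves each finite price at iteration $n$ by at most $n\epsilon$ and leaves infinite prices unchanged. On $H$, it therefore moves (2) by at most $2n\epsilon$. Theorem 4.2 gives an unperturbed margin of at least $k-2$ from some iteration $n_1$ on. ■

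Theorem 4.2 makes no claim about the estimates on the bundles, but the whole algorithm can also converge to a wrong answer. Take $L=\eta=1$ and $M=4$. Let $H$ consist of two edges from $a$ to $z$, of weights 2 and 3, and a path of two unit edges. Then $\beta=-\alpha$, $R^0(a)=-1$, and $R^n(a)=\max\{\beta_n,\beta_{n-1}\}-2$ for $n\ge1$. Equation (5) gives

$$\alpha=0,\ 1,\ 0,\ -1,\ -2,\ -2,\ -2,\dots$$

All prices reach a fixed point. At this fixed point the edge of weight 3 is selected, although it lies on no shortest path.

### B. Other Rules at the Source

Corollary 4.3 shows that Theorem 3.2 is tight. One might still hope to improve Theorem 3.4 by reading the messages more carefully. The next theorem rules this out for any method in which s picks the first edge from the offers that it has received.

***Theorem** 4.5:* Let $\kappa>1$, $\delta>0$, and an integer $K\ge2$ be given. There is a simple acyclic graph with weights in $\{1,\kappa\}$ such that:

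1) s has $3K$ edges, all outgoing and of weight 1;
2) at every iteration, s receives the same offer on all of them;
3) all but three of them have stretch at least $2\kappa/(\kappa+1)-\delta$.

*Proof:* Fix an integer $h\ge1$ and let $N=(\kappa+1)h/2$, so that $h\le N\le\kappa h$. Let $H_\ell$ consist of two internally disjoint $a$-$z$ paths: a heavy path with $h$ edges of weight $\kappa$, and a light path with $\ell$ edges of weight 1. Take $L=2$, $\eta=1$, and $M=3$. We claim that in $G[H_\ell]$ the sequences $\alpha$ and $\beta$ are the same for all $\ell\ge N+4$.

The network is its own reverse, so $\alpha=-\beta$. Let $-F_j$ and $-E_j$ be the offers that $a$ receives at iteration $j-1$ on the heavy and light paths. The inner vertices relay, so

$$E_j=j\ \ (j\le\ell),\qquad F_j=\kappa j\ \ (j\le h),\qquad F_j=\kappa h-\beta_{j-h}\ \ (j\ge h).$$

By Lemma 4.1, $(\beta_0,\dots,\beta_4)=(0,-1,-2,-1,0)$ and

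$$\beta_{j+4}=\max\{\beta_j,\ \min\{E_j,F_j\}\}\quad\text{for }j\ge1. \tag{9}$$

In particular, $\beta_j\le\max\{0,j-4\}$ for $j\le\ell+4$. There are two cases:

*Case 1:* $j<N+4$. Here $E_j=j$, so (9) does not involve $\ell$. If $j\le h$, then $F_j\ge j$. If $j>h$, then $\beta_{j-h}\le N-h$, so $F_j\ge\kappa h-(N-h)=N$. Either way,

$$\beta_{j+4}\ge\min\{j,N\}. \tag{10}$$

The interval $[N,N+4)$ contains four consecutive integers, and $\beta_{j+4}\ge\beta_j$ for $j\ge1$. Since also $\beta_4=0$, inequality (10) holds for all $j\ge0$.

*Case 2:* $j\ge N+4$. By (10), $\beta_j\ge N$ and $\beta_{j-h}\ge N-h$. Hence $F_j\le N\le\beta_j$, and (9) gives $\beta_{j+4}=\beta_j$ whatever the value of $E_j$.

This proves the claim. By Lemma 4.1, the offers received by s and by t are also the same for all $\ell\ge N+4$.

Now take one copy of $G[H_\ell]$ with $\ell=\lceil N\rceil+4$ and $K-1$ copies with $\ell=\lceil\kappa h\rceil+4$. Identify their sources, and identify their sinks. By induction, each copy carries the prices that it would carry alone: s receives one common offer on all of its edges and quotes it back, and so does t. This gives the first two properties.

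Finally, $W\le N+9$, while every s-t path through one of the last $K-1$ copies has weight at least $\kappa h+4$. The ratio $(\kappa h+4)/(N+9)$ tends to $2\kappa/(\kappa+1)$ as $h\to\infty$. ■

If the edges at s are numbered at random, any deterministic or randomized rule based on their weights and offers picks an edge of this stretch with probability at least $1-1/K$. Letting $\kappa$ and $K$ grow shows that the factor of two in Theorem 3.4 is optimal among such rules, even in expectation. The theorem also shows that the exactness for unit weights is lost for every $\kappa>1$.

## V. Conclusion and Future Work

Ties can do more than leave min-sum undecided among the shortest paths. They can make it converge, on the rest of the graph, to the solution of a different optimization problem. The stretch of the edges that it then selects can approach two but never exceed it. A path within the same factor is available after $\lfloor W/w_{min}\rfloor$ iterations, regardless of the gap and the size of the graph.

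Two questions remain. First, when $w_{max}/w_{min}\le\kappa$, we have shown that the best factor for rules at the source lies between $2\kappa/(\kappa+1)$ and $\min\{2,\kappa\}$. These bounds agree at $\kappa=1$ and as $\kappa\to\infty$, but we do not know the value in between. Our lower bound does not cover modified updates, additional communication, or use of the additive constants in the messages. Second, ties cannot cause permanent errors in packing problems, by Theorem 1.2, whereas for shortest paths they cause errors of bounded stretch. It would be useful to know which other totally unimodular programs admit a bound of this kind.
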